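\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmaxE}{\hat{d}_{\max}}
\newcommand{\MisC}{\mathrm{MisC}}

\title{An Elementary Proof of Consistency for the Spectral Recovery of Overlapping Communities in Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kaufmann, Bonald and Lelarge on the consistency of adaptive spectral additive clustering in the \emph{stochastic blockmodel with overlaps}. A two-step recursion on walks replaces the matrix Bernstein inequality, the eigenvector equation replaces the Davis--Kahan theorem, and rounding one matrix to integers replaces the geometric robustness lemma. The estimator, the assumptions and the probability of success are unchanged, and the error bound is slightly smaller.
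\end{abstract}

\section{Introduction}

In many networks a node belongs to several \emph{communities} at once: a person has several circles of friends, and a researcher publishes in several fields. Kaufmann, Bonald and Lelarge \cite{KBL} describe such networks by the stochastic blockmodel with overlaps (SBMO), and recover the communities by a spectral algorithm with additive clustering (SAAC). The algorithm keeps the eigenvectors of the adjacency matrix whose eigenvalues exceed a data-driven threshold, and fits them by linear combinations of binary vectors. Their main theorem concerns an exact least-squares version of this fit. If the degrees grow faster than $\log n$, this estimator finds the number of communities and misclassifies a vanishing fraction of the $n$ nodes.

The proof in \cite{KBL} is the only one we know of. It combines the matrix Bernstein inequality, two-sided Bennett bounds for the degrees, the Davis--Kahan theorem, a description of the eigenvectors of the expected adjacency matrix, and a robustness lemma based on a partition of the embedding space into $2^K-1$ regions, where $K$ is the number of communities. We prove the same theorem without these tools. Beyond basic linear algebra, we use only the inequalities of Markov and Weyl.

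Three observations make this possible. First, a recursion on walks bounds the noise by a quantity of smaller order than the threshold, so that no constants have to be matched. Second, the eigenvector equation already writes the observed eigenvectors as combinations of the true communities plus a small remainder, so that there is no need to align them with the expected eigenvectors. Third, in the coordinates given by the true communities, both the truth and the estimate are integer vectors. Rounding the matrix that relates them turns an approximate identity into an exact one.

Section~\ref{sec:model} recalls the model and states the rounding lemma, and Section~\ref{sec:related} discusses earlier work. We analyze the spectrum in Section~\ref{sec:spectrum}, then state and prove the theorem in Section~\ref{sec:main}. The two lemmas used on the way are proved in Appendices~\ref{app:round} and~\ref{app:walks}. Appendix~\ref{app:constant}, which is not needed for the theorem, computes an explicit constant.

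\paragraph{Notation} For a matrix $M$, we write $M_i$ for its $i$-th row, $\|M\|_F$ for its Frobenius norm, and $\|M\|=s_1(M)\ge s_2(M)\ge\cdots$ for its singular values. If $M$ is symmetric, these are the absolute values of its eigenvalues. Weyl's inequality \cite[Section 7.3]{HJ} states that $|s_j(M)-s_j(M')|\le\|M-M'\|$ for all $j$ and all matrices $M,M'$ of the same size. The row vectors $e_1,\dots,e_K$ form the standard basis of $\R^{1\times K}$. We write $a\lesssim b$ if $a\le Cb$ for large $n$, with $C$ deterministic and independent of $n$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$.

\section{The stochastic blockmodel with overlaps}\label{sec:model}

\subsection{The model and its scaling}

The setting is that of \cite{KBL}. Fix $K$ and a symmetric invertible matrix $B\in[0,1]^{K\times K}$. For each $n$, a membership matrix $Z\in\{0,1\}^{n\times K}$ with non-zero rows records the communities of the nodes. The observed adjacency matrix $\hat A$ is symmetric, with independent Bernoulli entries $(\hat A_{i,j})_{i\le j}$ and expectation
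\[
A=\frac{\alpha_n}{n}ZBZ^T,
\]
where $\alpha_n\to\infty$ and $\alpha_n/n\to 0$. We set $\hat d_i=\sum_j\hat A_{i,j}$, $\dmaxE=\max_i\hat d_i$ and $\dmax=\max_i\sum_jA_{i,j}$.

The set of distinct rows of $Z$ does not depend on $n$, and the fraction of nodes with a given row $z$ tends to some $\beta_z>0$. Hence the following limits exist:
\[
O_n:=\frac1nZ^TZ\to O,\qquad \frac{\dmax}{\alpha_n}\to L_{\max}>0.
\]
Node $i$ is \emph{pure} if $Z_i=e_k$ for some $k$. Let
\[
\cZ_\epsilon(K)=\bigl\{Z'\in\{0,1\}^{n\times K}:\ |\{i:Z'_i=e_k\}|>\epsilon n\ \text{ for all }k\bigr\}.
\]
We assume throughout that $0<\epsilon<\min_k\beta_{e_k}$, so that $Z\in\cZ_\epsilon(K)$ for large $n$. The pure rows alone give
\begin{equation}\label{eq:pure}
\|Z'v\|^2\ge\epsilon n\|v\|^2\qquad\text{for all }Z'\in\cZ_\epsilon(K),\ v\in\R^K.
\end{equation}
Thus $O$ is positive definite, and the following two constants of \cite{KBL} are positive:
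\[
\mu_0=s_K\bigl(O^{1/2}BO^{1/2}\bigr),\qquad
d_0=\min_{z\in\{-1,0,1,2\}^{1\times K},\ z\ne0}\|zO^{-1/2}\|.
\]

\subsection{Performance metric and identifiability}

The number of nodes misclassified by $Z'\in\{0,1\}^{n\times K}$ is
\[
\MisC(Z',Z)=\min_P|\{i:Z'_iP\ne Z_i\}|,
\]
where $P$ ranges over the $K\times K$ permutation matrices. Our first lemma, proved in Appendix~\ref{app:round}, says that this number is small as soon as \emph{some} linear map sends $Z'$ close to $Z$.

\begin{lemma}[Rounding]\label{lem:round}
Let $Z,Z'\in\cZ_\epsilon(K)$ and $T\in\R^{K\times K}$, and let $N=(K+1)^2\|Z'T-Z\|_F^2$. If $N\le\epsilon n$, then $\MisC(Z',Z)\le N$.
\end{lemma}

\section{Related work}\label{sec:related}

\paragraph{Spectral methods} We keep the outline of \cite{KBL}: separate the eigenvalues by Weyl's inequality, compare the least-squares solution with the truth, and find pure nodes among the rows that are well fitted. The comparison and the count of badly fitted rows are standard in the analysis of spectral clustering \cite{RCY,LR}. Substituting the eigenvector equation is also a classical idea. It underlies the Davis--Kahan theorem \cite{DK} and entrywise analyses such as \cite{AFWZ}. Our point is that nothing more is needed here.

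\paragraph{Binary factorizations} The case $N=0$ of Lemma~\ref{lem:round} is the identifiability argument of \cite{KBL}. Related uniqueness results under a pure-row condition appear in \cite{SHL,AL}, and Zhou et al.\ \cite{Zhou} use the integrality of a change of basis to prove identifiability in the absence of noise. Behr and Munk \cite{BM} prove a stability result over finite alphabets, in which every row must be well fitted and both real factors must satisfy a separation condition. The closest statement to Lemma~\ref{lem:round} is the robustness lemma of \cite[Section 5.3 and Appendix B]{KBL}, which works in the geometry of the spectral embedding.

\paragraph{Concentration} When $\alpha_n\gg\log n$, the matrix Bernstein inequality \cite{Tropp} gives $\|\hat A-A\|^2\lesssim\alpha_n\log n$. This is the order of the squared threshold of SAAC, which is why \cite{KBL} needs precise constants for both the noise and the degrees. The optimal bound $\|\hat A-A\|^2\lesssim\alpha_n$ follows from deeper arguments \cite{FO,LR,BvH,BBK}. Appendix C of \cite{KBL} uses it to obtain an error rate $1/\alpha_n$ for known $K$, so we claim no record for the rate. We need only a bound of order strictly between these two, and obtain one by the trace method \cite{FK}, which Lu and Peng \cite{LP} applied to inhomogeneous graphs with $\dmax\gg\log^4n$. In place of the usual encoding of walks we use a recursion, based on the familiar fact that one oriented edge specifies two steps of a walk.

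\section{Spectral analysis of the adjacency matrix}\label{sec:spectrum}

\subsection{Expected adjacency matrix}

For large $n$, the matrix $Q=Z(Z^TZ)^{-1/2}$ has orthonormal columns and $A=\alpha_nQ\,O_n^{1/2}BO_n^{1/2}\,Q^T$. Therefore
\begin{equation}\label{eq:signal}
s_K(A)\sim\mu_0\alpha_n,\qquad s_{K+1}(A)=0.
\end{equation}

\subsection{Observed adjacency matrix}

Let $E=\hat A-A$. Our second lemma, proved in Appendix~\ref{app:walks}, holds for any random graph with independent edges.

\begin{lemma}[Moment bound]\label{lem:walks}
For every integer $1\le m\le\dmax^2$, we have $\bE\|E\|^{2m}\le n\,(9\dmax\sqrt m)^m$.
\end{lemma}

Fix $\eta,r>0$ and define the threshold
\[
\hat\tau=\sqrt{2(1+\eta)\,\dmaxE\log(4n^{1+r})}.
\]
Let $\hat K$ be the number of eigenvalues of $\hat A$ with absolute value at least $\hat\tau$. Let $\hat\Lambda$ be the diagonal matrix of these eigenvalues, and $\hat U\in\R^{n\times\hat K}$ a matrix of corresponding orthonormal eigenvectors.

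\begin{proposition}\label{prop:embedding}
Assume $\alpha_n/\log n\to\infty$. For $n$ large enough, with probability larger than $1-n^{-r}$, we have $\hat K=K$ and $\hat U=ZX+R$, where $X\in\R^{K\times K}$ is invertible and
\[
\|R\|_F^2\lesssim\frac{\sqrt{\log n}}{\alpha_n},\qquad \|X^{-1}\|\le2\sqrt{nK}.
\]
\end{proposition}

\begin{proof}
Let $m=\lceil(r+2)\log n\rceil$, so that $m\le\dmax$ for large $n$. Note that
$\bE e^{\hat d_i}=\prod_j(1+(e-1)A_{i,j})\le e^{2\dmax}$. By Markov's inequality, Lemma~\ref{lem:walks} and a union bound,
\[
\bP\bigl(\|E\|^2>25\dmax\sqrt m\bigr)\le n(9/25)^m,\qquad
\bP\bigl(\dmaxE>3\dmax\bigr)\le ne^{-\dmax}.
\]
Both bounds are at most $ne^{-m}\le n^{-r-1}$. So, with probability larger than $1-n^{-r}$,
\begin{equation}\label{eq:event}
\|E\|^2\le25\dmax\sqrt m\lesssim\alpha_n\sqrt{\log n}
\qquad\text{and}\qquad\dmaxE\le3\dmax.
\end{equation}
We work on this event from now on, and all estimates are uniform over it.

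By \eqref{eq:signal} and Weyl's inequality, $s_K(\hat A)\sim\mu_0\alpha_n$ and $s_{K+1}(\hat A)\le\|E\|$. The eigenvalues of $\hat A$ are bounded in absolute value by its largest row sum, so $s_K(\hat A)\le\dmaxE\le3\dmax$. Hence $\hat\tau^2\asymp\alpha_n\log n$, and
\[
s_{K+1}(\hat A)^2\lesssim\alpha_n\sqrt{\log n}\ \ll\ \hat\tau^2\ \ll\ \alpha_n^2\asymp s_K(\hat A)^2.
\]
Thus $\hat K=K$ for large $n$.

The eigenvector equation $\hat U=(A+E)\hat U\hat\Lambda^{-1}$ reads $\hat U=ZX+R$, with
$X=\frac{\alpha_n}{n}BZ^T\hat U\hat\Lambda^{-1}$ and $R=E\hat U\hat\Lambda^{-1}$. We have
\begin{equation}\label{eq:R}
\|R\|_F^2\le\frac{K\|E\|^2}{s_K(\hat A)^2}\lesssim\frac{\sqrt{\log n}}{\alpha_n}.
\end{equation}
In particular $\|R\|\le1/2$ for large $n$, and then, for every $v\in\R^K$,
\[
\tfrac12\|v\|\le\|(\hat U-R)v\|=\|ZXv\|\le\sqrt{nK}\,\|Xv\|.\qedhere
\]
\end{proof}

\section{Consistency of the adaptive estimator}\label{sec:main}

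\subsection{Statement}

\begin{theorem}\label{thm:main}
Let $\eta,r>0$, let $\hat K$ and $\hat U$ be as above, and consider
\[
(\cP_\epsilon):\qquad(\hat Z,\hat X)\in
\operatorname*{argmin}_{Z'\in\cZ_\epsilon(\hat K),\ X'\in\R^{\hat K\times\hat K}}\|Z'X'-\hat U\|_F^2.
\]
Assume that $\alpha_n/\log n\to\infty$ and $0<\epsilon<\min_k\beta_{e_k}$. There is a constant $C$ such that, for $n$ large enough, with probability larger than $1-n^{-r}$, we have $\hat K=K$ and every solution of $(\cP_\epsilon)$ satisfies
\begin{equation}\label{eq:main}
\frac{\MisC(\hat Z,Z)}{n}\ \le\ C\,\frac{\sqrt{\log n}}{\alpha_n}\ \le\
\frac{K^3L_{\max}}{d_0^2\mu_0^2}\,\frac{\log(4n^{1+r})}{\alpha_n}.
\end{equation}
\end{theorem}

The outer inequality is the theorem of \cite[Section 5.2]{KBL}, with their constant $c_1$ equal to $1$. That statement also asks that $\eta<1/2$ and that $\alpha_n$ exceed an explicit multiple of $\log(4n^{1+r})$; the latter is automatic for large $n$. As in \cite{KBL}, how large $n$ must be depends on the model and on $\epsilon,\eta,r$. The dependence on the parameters is not lost in $C$: Appendix~\ref{app:constant} shows that one may take $C=101\sqrt{r+2}\,KL_{\max}/(d_0^2\mu_0^2)$.

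\subsection{Proof of Theorem~\ref{thm:main}}

Let $X$ and $R$ be given by Proposition~\ref{prop:embedding}. The pair $(Z,X)$ is feasible for $(\cP_\epsilon)$, so $\|\hat Z\hat X-\hat U\|_F\le\|R\|_F$, and hence
\begin{equation}\label{eq:fit}
\|\hat Z\hat X-ZX\|_F\le2\|R\|_F.
\end{equation}
Multiplying on the right by $X^{-1}$ and setting $T=\hat XX^{-1}$, we obtain
\begin{equation}\label{eq:T}
\frac1n\|\hat ZT-Z\|_F^2\le16K\|R\|_F^2\lesssim\frac{\sqrt{\log n}}{\alpha_n}.
\end{equation}
This tends to zero, so Lemma~\ref{lem:round} applies to $Z'=\hat Z$ for large $n$ and gives the first inequality in \eqref{eq:main}. The second holds for large $n$ because $\sqrt{\log n}\ll\log n$. \qed

\section{Conclusion}

The consistency of adaptive SAAC follows from a crude count of walks and from the integrality of membership vectors. Like the original theorem, the result is asymptotic and concerns a global minimizer of $(\cP_\epsilon)$. Optimality enters only through \eqref{eq:fit}, so the proof also covers any feasible pair whose cost is within a fixed factor of the optimum, with a larger $C$. It does not address whether the alternating minimization used in practice finds such a pair.

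\appendix

\section{Proof of Lemma~\ref{lem:round}: rounding}\label{app:round}

Call node $i$ \emph{good} if all entries of $Z'_iT-Z_i$ are smaller than $1/(K+1)$ in absolute value. At most $N\le\epsilon n$ nodes are not good. So each $e_k$ occurs as the row of a good node in $Z'$, and also in $Z$.

For each $k$, choose a good node $j$ with $Z'_j=e_k$ and set $P_k=Z_j$. This defines a binary $K\times K$ matrix $P$ whose entries differ from those of $T$ by less than $1/(K+1)$. For any good $i$, the entries of
\[
Z'_iP-Z_i=Z'_i(P-T)+(Z'_iT-Z_i)
\]
are integers of absolute value less than $\frac{K}{K+1}+\frac1{K+1}=1$. Hence $Z'_iP=Z_i$ for every good $i$.

Taking a good $i$ with $Z_i=e_k$ shows that $e_k$ is a sum of rows of $P$. Since these rows are binary, one of them equals $e_k$. Thus the $K$ rows of $P$ are $e_1,\dots,e_K$ in some order, and $P$ is a permutation matrix. \qed

\section{Proof of Lemma~\ref{lem:walks}: a recursion on walks}\label{app:walks}

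Let $q_{i,j}=\sqrt m\,A_{i,j}/\dmax$, so that $0\le q_{i,j}\le1$ and $\sum_jq_{i,j}\le\sqrt m$. A \emph{walk} of length $\ell$ is any sequence of nodes $(i_0,\dots,i_\ell)$. At step $t$ it uses the unordered edge $\{i_{t-1},i_t\}$, which may be a loop. Its \emph{weight} is the product of the $q_{i,j}$ over its \emph{distinct} edges. Let $w_\ell$ be the total weight of all walks of length $\ell$.

Expand $\bE\operatorname{tr}E^{2m}$ as a sum over closed walks of length $2m$. By independence, a walk that uses some edge exactly once contributes zero. Any other walk has at most $m$ distinct edges. Since $|\bE[(E_{i,j})^p]|\le A_{i,j}$ for $p\ge2$ and $\dmax/\sqrt m\ge1$, it contributes at most $(\dmax/\sqrt m)^m$ times its weight. Therefore
\[
\bE\|E\|^{2m}\le\bE\operatorname{tr}E^{2m}\le(\dmax/\sqrt m)^m\,w_{2m},
\]
and it suffices to prove that $w_\ell\le n(3\sqrt m)^\ell$ for $\ell\le2m$.

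We have $w_0=n$ and $w_1\le n\sqrt m$. For $2\le\ell\le2m$, sort the walks by the step at which their last edge $\{i_{\ell-1},i_\ell\}$ is used for the first time.
\begin{itemize}
\item \emph{At step $\ell$.} The weight is that of the first $\ell-1$ steps times $q_{i_{\ell-1},i_\ell}$. Summing over $i_\ell$, these walks contribute at most $\sqrt m\,w_{\ell-1}$.
\item \emph{At step $\ell-1$.} Then $i_\ell=i_{\ell-2}$, and the weight is that of the first $\ell-2$ steps times $q_{i_{\ell-2},i_{\ell-1}}$. Summing over $i_{\ell-1}$, these walks contribute at most $\sqrt m\,w_{\ell-2}$.
\item \emph{Earlier.} Given the first $\ell-2$ steps, the pair $(i_{\ell-1},i_\ell)$ is an orientation of one of their edges. So there are at most $4m$ choices for the last \emph{two} steps. These steps cannot increase the weight, so these walks contribute at most $4m\,w_{\ell-2}$.
\end{itemize}
Hence $w_\ell\le\sqrt m\,w_{\ell-1}+5m\,w_{\ell-2}$, and the claim follows by induction because $\frac13+\frac59<1$. \qed

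\section{An explicit constant}\label{app:constant}

We continue the proof of Theorem~\ref{thm:main}, with the permutation matrix $P$ constructed in Appendix~\ref{app:round}. The matrices $\hat ZP$ and $Z$ differ in $o(n)$ rows, so \eqref{eq:pure} and \eqref{eq:T} give
\[
\sqrt{\epsilon n}\,\|T-P\|_F\le\|\hat Z(T-P)\|_F\le\|\hat ZT-Z\|_F+\|Z-\hat ZP\|_F=o(\sqrt n).
\]
Thus $T=P+o(1)$. Next, the square matrix $V=\sqrt n\,O_n^{1/2}X$ satisfies $V^TV=(\hat U-R)^T(\hat U-R)\to I_K$. So, uniformly in $y\in\R^{1\times K}$,
\[
\sqrt n\,\|yX\|=\|yO_n^{-1/2}V\|=(1+o(1))\,\|yO^{-1/2}\|.
\]
If $\hat Z_iP\ne Z_i$, then $y=\hat Z_iT-Z_i$ is within $o(1)$ of a non-zero vector of $\{-1,0,1\}^{1\times K}$. The $i$-th row of $\hat Z\hat X-ZX$ is $yX$, and therefore has squared norm at least $(d_0^2-o(1))/n$. Summing over these nodes and using \eqref{eq:fit}, \eqref{eq:R} and \eqref{eq:event}, we obtain
\[
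\frac{\MisC(\hat Z,Z)}{n}\le(4+o(1))\,\frac{K\|E\|^2}{d_0^2\mu_0^2\alpha_n^2}
\le(100+o(1))\,\frac{KL_{\max}}{d_0^2\mu_0^2}\,\frac{\sqrt{(r+2)\log n}}{\alpha_n},
\]
which gives the value of $C$ announced after Theorem~\ref{thm:main}.

\end{document}
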